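# Exact componentwise convergence rates for smoothing spline estimators in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case order of the mean integrated squared error of each coefficient function in a smoothing spline fit of a time-varying regression model. A single fit can estimate every coefficient at its own minimax rate exactly when the second moment matrix of the predictors has Hölder smoothness at least $(\overline m-\underline m)/(2\overline m+1)$, where $\underline m$ and $\overline m$ are the smallest and largest orders of smoothness of the coefficients. We also give data-driven smoothing parameters that attain these rates when the orders of smoothness are unknown.

*MSC:* 62G08, 62G20

*Keywords:* Time-varying coefficient model; spline smoothing; componentwise rates; adaptive estimation

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani, 1993) retain the interpretation of linear regression while allowing the coefficients to depend on a further covariate. When that covariate is time, the data follow

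$$Y_i=X_i\beta(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with predictors $X_i\in\mathbb R^{1\times p}$ and an unknown function $\beta:[0,1]\to\mathbb R^p$. The smoothing spline estimator $b^{nh}$, see also Hoover et al. (1998), minimizes

$$\frac1n\sum_{i=1}^n|Y_i-X_ib(t_i)|^2+\sum_{k=1}^ph_k^{2m_k}\|b_k^{(m_k)}\|^2,\tag{1.2}$$

where $\|\cdot\|$ is the norm of $L^2(0,1)$. For a common order $m_k=m$, Eggermont, Eubank and LaRiccia (2010), hereafter EEL, give the bound

$$\sum_{j}\mathbb E\|b_j^{nh}-\beta_j\|^2=O\Big(\sum_{k}\{h_k^{2m}+(nh_k)^{-1}\}\Big)\tag{1.3}$$

when $h_k\to0$ and $nh_k^2/\log n\to\infty$. Under extra smoothness and natural boundary conditions, $h_k^{2m}$ becomes $h_k^{4m}$. They leave the data-driven choice of the $h_k$ open.

The reason for using $p$ smoothing parameters is that the coefficients may differ in smoothness. A bound on the total error cannot show whether this succeeds, because it gives every coefficient the rate of the roughest one. The later minimax results for series estimators by Klopp and Pensky (2015) and Benhaddou et al. (2026) also define optimality through the total error. Fan and Zhang (1999) show that one-step local polynomial fitting is not optimal for the smoother coefficients, and repair it with a second step. Rice (1986) found a related transfer of bias for partial splines.

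More is known for additive models. Efromovich (2013) and Wahl (2014) construct special estimators of one component, and Wahl's bounds show that smoothness of the design can offset roughness of a nuisance component. Closest to our question, van de Geer and Muro (2014) prove that one penalized fit estimates two additive components at their own rates. They assume that projecting one component onto the other maps $L^2$ boundedly into a smoothness class. In (1.1) all components have the same argument, and the corresponding projection is multiplication by a function of time. It does no smoothing, so that assumption fails unless the predictors are orthogonal.

We obtain three results for the estimator (1.2) itself.

1. We bound the risk of each coefficient separately, for all $h\in[1/n,1]^p$. In particular, (1.3) needs only $nh_k\ge1$.
2. We prove lower bounds that match throughout the range considered by EEL. They give the exact smoothness of the design at which one fit attains all $p$ minimax rates.
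3. We construct data-driven smoothing parameters for which one fit attains all $p$ rates, without logarithmic loss.

Section 2 states the results and Section 3 sets up the notation. Section 4 derives the upper bounds from four lemmas, which are proved in Sections 5–7. Sections 8 and 9 treat the lower bounds and the data-driven parameters.

## 2. The problem, assumptions and main results

The dimension $p$, the integers $m_k\ge1$ and the constants $L\ge1$, $B>0$ are fixed. Write $\underline m=\min m_k$ and $\overline m=\max m_k$. The time points $0\le t_1\le\dots\le t_n\le1$ are deterministic. The errors are independent of the predictors, centered and uncorrelated, with variance $\sigma^2>0$. We assume that

$$\text{the }X_i\text{ are independent},\quad |X_i|\le L,\quad \mathbb E[X_i^TX_i]=\Sigma(t_i),\quad \Sigma(t)\succeq L^{-1}I\ \text{ for all }t,\tag{2.1}$$

$$\text{every subinterval of }[0,1]\text{ of length }L/n\text{ contains a time point}.\tag{2.2}$$

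Let $\mathcal D_0$ be the class of these designs. For suitable $L$ it contains the designs of EEL: their condition on the time points, applied to a tent function supported on a gap, gives (2.2).

For $s>0$, the class $\mathcal D_s$ consists of the designs in $\mathcal D_0$ for which

$$\max_{k,q}\|\Sigma_{kq}\|_{C^s}\le L,\quad\text{and no interval of length }1/n\text{ contains more than }L\text{ of the }t_i.\tag{2.3}$$

Here $C^s$ is the Hölder space with $\lceil s\rceil-1$ derivatives, the last having exponent $s-\lceil s\rceil+1$. The time points need not have a smooth density.

Write $W^r$ for the Sobolev space $W^{r,2}(0,1)$. Let $\mathcal B$ be the set of $\beta$ with $\|\beta_k\|_{W^{m_k}}\le B$ for all $k$. Let $\mathcal B^+$ be the set of $\beta$ with $\|\beta_k\|_{W^{2m_k}}\le B$ and $\beta_k^{(a)}(0)=\beta_k^{(a)}(1)=0$ for $m_k\le a<2m_k$ and all $k$.

Let $H$ be the matrix whose $i$-th row has the entries $X_{ik}t_i^a$, $0\le a<m_k$, $1\le k\le p$. The minimizer of (1.2) over $W=\prod_kW^{m_k}$ is unique when $H$ has full column rank. We define $b^{nh}$ as this minimizer on the event $\Omega=\{H^TH\succeq I\}$, and as zero otherwise. Section 7 shows that $\mathbb P(\Omega^c)\le e^{-cn}$.

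**Remark.** Some safeguard of this kind is needed for any bound in expectation, including (1.3). Take $p=m_1=1$, $\beta=0$ and $\mathbb P(X_i\le x)=1/\log(e/x)$ on $(0,1]$. The unmodified minimizer $b$ satisfies $\sum X_i^2b(t_i)=\sum X_i\varepsilon_i$, so
$$\mathbb E\|b\|_\infty^2\ge\sigma^2\,\mathbb E\Big[1\Big/\sum X_i^2\Big]=\infty.$$
Since $h^2\mathbb E\|b'\|^2\le\sigma^2$ and $\|b\|_\infty\le\|b\|+\|b'\|$, it follows that $\mathbb E\|b\|^2=\infty$ for every $n$.

Throughout, $n$ is sufficiently large, and the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on the fixed parameters, never on $n$ or $h$. Put $R_j(h)=\mathbb E\|b_j^{nh}-\beta_j\|^2$ and

$$\Psi_j(h)=\frac1{nh_j}+\sum_{k=1}^ph_k^{2m_k}\Big\{\Big(1\wedge\frac{h_k}{h_j}\Big)^{2m_k}+h_k^{2s}\Big\},\qquad \Psi_j^+(h)=\frac1{nh_j}+\sum_{k=1}^ph_k^{4m_k}.$$

Finally, let $h_{\min}=\min_k h_k$ and $\eta=1\wedge\{(nh_{\min})^{-1/2}\log n\}$.

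**Theorem 1** (Componentwise rates). *Let $s\ge0$. The following hold for all designs in $\mathcal D_s$, all $h\in[1/n,1]^p$ and all $j$.*

*(a) If $\beta\in\mathcal B$, then*
$$R_j(h)\lesssim\Psi_j(h)+\eta^2\sum_{k:\,h_k<h_j}h_k^{2m_k}.$$
*If $s=0$, or if $nh_{\min}^2\ge1$, then $R_j(h)\lesssim\Psi_j(h)$.*

*(b) If $\beta\in\mathcal B^+$, then $R_j(h)\lesssim\Psi_j^+(h)$.*

Taking $s=0$ and summing over $j$ gives both bounds of EEL on the larger range $nh_k\ge1$. The theorem also shows that the order of the variance of $b_j^{nh}$ is controlled by $h_j$ alone. For $s>0$, the bias of a less heavily smoothed coefficient reaches $b_j^{nh}$ only in damped form.

**Theorem 2** (Sharpness). *Let $s\ge0$ and $L\ge L_0(p,s)$. For all $h\in[1/n,1]^p$ and all $j$,*
$$\sup_{\mathcal D_s}\sup_{\beta\in\mathcal B}R_j(h)\gtrsim\Psi_j(h),\qquad \sup_{\mathcal D_s}\sup_{\beta\in\mathcal B^+}R_j(h)\gtrsim\Psi_j^+(h).$$

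Thus the order of the worst-case risk is determined, except possibly in part (a) when both $s>0$ and $h_{\min}<n^{-1/2}$. The rate $n^{-2m_j/(2m_j+1)}$ in the next statement is the univariate minimax rate (Stone, 1982).

**Corollary.** *Let $L\ge L_0(p,s)$. For $h_k\asymp n^{-1/(2m_k+1)}$, $k=1,\dots,p$,*
$$\sup_{\mathcal D_s}\sup_{\beta\in\mathcal B}R_j(h)\asymp n^{-2m_j/(2m_j+1)}+n^{-2(\underline m+s)/(2\underline m+1)}.$$
*There is a deterministic sequence $h\in[1/n,1]^p$ for which the left side is $O(n^{-2m_j/(2m_j+1)})$ for every $j$ if and only if*
$$s\ge\frac{\overline m-\underline m}{2\overline m+1}.\tag{2.4}$$

In particular, $s=1/2$ suffices for all orders. The threshold concerns a single fit. For one given $j$, Theorem 1 yields the minimax rate even when $s=0$, by taking $h_k=n^{-1/2}$ for $k\ne j$.

We now choose $h$ from the data. Let $\langle y,z\rangle_n=n^{-1}\sum y_iz_i$, where functions are identified with their values at the time points. For each $k$, let $(\varphi_\nu)$ be the Demmler–Reinsch (1975) basis of the natural splines of degree $2m_k-1$ with knots at the time points. It is orthonormal for $\langle\cdot,\cdot\rangle_n$, and the functions $\varphi_\nu^{(m_k)}$ are orthogonal in $L^2$. Define

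$$P_{k,u}\,y=\sum_{\nu:\ u^{m_k}\|\varphi_\nu^{(m_k)}\|\le1}\langle y,\varphi_\nu\rangle_n\varphi_\nu,\qquad T_k(u)=u^{m_k}\|(P_{k,u}\check b_k)^{(m_k)}\|,$$

where $\check b$ is the estimator with all smoothing parameters equal to $n^{-1/2}$. Run upwards through the dyadic numbers $u=2^{-a}$ in $[n^{-1/2},1]$, and let $\hat h_k$ be the last one before the inequality

$$T_k(u)^2\le\kappa/(nu)\tag{2.5}$$

first fails. Put $\hat h_k=1$ if it never fails, and $\hat h_k=n^{-1/2}$ if it fails at once.

**Theorem 3** (Data-driven smoothing parameters). *Suppose that the errors are independent and that $\mathbb Ee^{x\varepsilon_i}\le e^{Lx^2}$ for all real $x$. There is a $\kappa_0$, depending only on $p$, $L$ and the $m_k$, such that the following holds for each fixed $\kappa\ge\kappa_0$. Let $s>0$, let $r_k\in[1,m_k]$ be real numbers, and put $\underline r=\min r_k$, $\overline r=\max r_k$. For all designs in $\mathcal D_s$, all $\beta$ with $\max_k\|\beta_k\|_{W^{r_k}}\le B$, and all $j$,*
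$$\mathbb E\|b_j^{n\hat h}-\beta_j\|^2\lesssim n^{-2r_j/(2r_j+1)}+n^{-2(\underline r+s)/(2\underline r+1)}.$$
*If $s\ge(\overline r-\underline r)/(2\overline r+1)$, every coefficient is therefore estimated at its own minimax rate.*

The rule needs an upper bound for $L$, but does not use $s$, $B$ or the $r_k$. The orders $m_k$ may all be equal, as in EEL.

## 3. The setting

We use the weighted norms of EEL,
$$\|f\|_{m,u}^2=\|f\|^2+u^{2m}\|f^{(m)}\|^2,$$
and put $\|f\|_h^2=\sum_k\|f_k\|_{m_k,h_k}^2$ for $f\in W$. For $m\ge1$, $0<u\le1$ and $0\le a\le m$, the Sobolev inequalities (Adams and Fournier, 2003) give

$$u^a\|f^{(a)}\|\lesssim\|f\|_{m,u},\qquad\|f\|_\infty\lesssim u^{-1/2}\|f\|_{m,u}.\tag{3.1}$$

Under (2.2) and (2.3), we verify in Section 6 that

$$\|f\|_n+u^m\|f^{(m)}\|\asymp\|f\|_{m,u},\qquad 1/n\le u\le1.\tag{3.2}$$

Define the bilinear forms

$$Q(f,g)=\frac1n\sum_i\{X_if(t_i)\}\{X_ig(t_i)\},\qquad J(f,g)=\sum_kh_k^{2m_k}\langle f_k^{(m_k)},g_k^{(m_k)}\rangle,\qquad A=Q+J,$$

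and abbreviate $A(f,f)$ to $A(f)$, and similarly for $Q$ and $J$. When $H$ has full rank, $A$ is an inner product on $W$ equivalent to the usual one. On $\Omega$, the normal equations say that for all $f,g\in W$,

$$A(b^{nh}-f,g)=\frac1n\sum_i\varepsilon_iX_ig(t_i)+Q(\beta-f,g)-J(f,g).\tag{3.3}$$

For $\beta\in W$, define $\delta\in W$ by

$$A(\delta,g)=-J(\beta,g)\quad\text{for all }g\in W,\tag{3.4}$$

with $\delta=0$ if $H$ is rank deficient. On $\Omega$, this is the bias of $b^{nh}$ given the predictors. By Cauchy–Schwarz, $A(\delta)\le J(\beta)$ always.

To isolate coefficient $j$, we use duality, as in the Aubin–Nitsche argument for finite elements (Ciarlet, 1978). Given $\phi\in L^2$ with $\|\phi\|\le1$, the *dual solution* $g\in W$ is defined by

$$A(g,f)=\langle\phi,f_j\rangle\quad\text{for all }f\in W.\tag{3.5}$$

Then $\langle\phi,\delta_j\rangle=-J(\beta,g)$. The bias passed from coefficient $k$ to coefficient $j$ is thus governed by the roughness of $g_k$.

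Call an event *negligible* if its probability is $O(n^{-a})$ for every $a$. A *design event* is one determined by the predictors. To dispose of negligible events, write $f=\pi+\rho$, where $\pi_k$ is the Taylor polynomial of $f_k$ of degree $m_k-1$. Then $\|\rho\|_\infty^2\lesssim n^{2\overline m}J(f)$, and on $\Omega$ we have $\|\pi\|^2\lesssim nQ(\pi)$. Hence $\|f\|^2\le n^CA(f)$ on $\Omega$. Since $A(b^{nh})\le\|Y\|_n^2$,

$$\|b^{nh}\|^2\le n^C\|Y\|_n^2\quad\text{for all }h\in[1/n,1]^p.\tag{3.6}$$

Negligible design events therefore contribute $o(1/n)$ to the risk.

## 4. The proof of Theorem 1

The first lemma covers the whole range of $h$. This includes $nh_k\asymp1$, where $A(f)$ need not dominate $\|f\|^2$ uniformly.

**Lemma 1.** *For designs in $\mathcal D_0$, there is a design event $\mathcal E\subset\Omega$, which does not depend on $h$ and has negligible complement, such that for all $h\in[1/n,1]^p$:*

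*(i) $\mathbb E\big[1_{\mathcal E}\sup_{f\ne0}f_j(t)^2/A(f)\big]\lesssim1/h_j$ for all $t$ and $j$.*

*(ii) If $nh_{\min}\ge\log^2n$, then on $\mathcal E$ we have $\|f\|_h^2\lesssim A(f)$ for all $f\in W$.*

*(iii) $\mathbb E[1_{\mathcal E}\|\delta\|^2]\lesssim J(\beta)$ for all $\beta\in W$, and $\mathbb E[1_{\mathcal E}\|\delta\|^2]\lesssim\sum_kh_k^{4m_k}$ for $\beta\in\mathcal B^+$.*

The other three lemmas concern designs in $\mathcal D_s$ with $s>0$.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent, centered and bounded by a constant. Outside a negligible event, for all $u\in[1/n,1]$ and all $f,g\in W^1$,*
$$\Big|\frac1n\sum_i\xi_if(t_i)g(t_i)\Big|\lesssim\frac{\log n}{\sqrt{nu}}\,\|f\|_{1,u}\|g\|_{1,u}.$$

**Lemma 3.** *Let $\|\gamma\|_{C^s}\lesssim1$, $f\in W^1$ and $u\in[1/n,1]$. There is a smooth function $v=V_u(\gamma,f)$ such that, for all integers $1\le\mu\le\nu\le\overline m$ with $f\in W^\mu$,*
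$$\|v-\gamma f\|_n+u^\nu\|v^{(\nu)}\|\lesssim u^{s\wedge\mu}\|f\|+u^\mu\|f^{(\mu)}\|.\tag{4.1}$$
*For $\gamma=1$, an integer $m\le\overline m$ and real $r\in[1,m]$, also*
$$\|v-f\|_{1,u}+u^m\|v^{(m)}\|\lesssim u^r\|f\|_{W^r}.\tag{4.2}$$

The last lemma is the main step. For $F\subset\{1,\dots,p\}$, put $\Gamma^F=-\Sigma_{FF}^{-1}\Sigma_{FF^c}$. Its entries have bounded $C^s$ norm by (2.1) and (2.3).

**Lemma 4.** *Outside a negligible design event, the following holds simultaneously for all $h\in[n^{-1}\log^2n,1]^p$, all $j$ and all $\|\phi\|\le1$. Label the coefficients so that $h_1\le\dots\le h_p$. Let $1\le\mu_1\le\dots\le\mu_p$ be integers with $\mu_k\le m_k$, and put*
$$\theta_l=\eta+\sum_{a\le l}\{h_a^s+(h_a/h_j)^{\mu_a}\},\qquad l<j.$$
*Then the dual solution satisfies $\|g\|_h\lesssim1$. Moreover, for $l<j$ and $F=\{1,\dots,l\}$,*
$$h_l^{m_l}\|g_l^{(m_l)}\|+\|g_F-\Gamma^Fg_{F^c}\|_n\lesssim\theta_l,\tag{4.3}$$
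$$h_l^{\mu_l}\|g_q^{(\mu_l)}\|\lesssim\theta_l\quad\text{for all }q\ge l.\tag{4.4}$$

**Proof of Theorem 1.** By (3.6), we may discard negligible design events.

For the variance, let $G\in W$ satisfy $A(G,f)=f_j(t)$ for all $f$. By (3.3), the conditional variance of $b_j^{nh}(t)$ is
$$\frac{\sigma^2}nQ(G)\le\frac{\sigma^2}nA(G)=\frac{\sigma^2}n\sup_{f\ne0}\frac{f_j(t)^2}{A(f)}.$$
By Lemma 1(i), its contribution to $R_j(h)$ is $\lesssim1/(nh_j)$. Lemma 1(iii) now proves (b). It also proves (a) for $s=0$, and the first bound in (a) when $\eta=1$.

Suppose that $s>0$ and $\eta<1$. Order the $h_k$ increasingly, with $h_k<h_j$ for $k<j$, and apply Lemma 4 with $\mu_k=\min_{q\ge k}m_q$. From $\langle\phi,\delta_j\rangle=-J(\beta,g)$ we get

$$\|\delta_j\|\lesssim\sum_{k\ge j}h_k^{m_k}+\sum_{k<j}h_k^{m_k}\theta_k.\tag{4.5}$$

The first sum is $\lesssim\Psi_j^{1/2}$. For $a\le k<j$, we have $h_k^{m_k}h_a^s\le h_k^{m_k+s}\le\Psi_j^{1/2}$. Since $\mu_a\le\mu_k\le m_k$, also
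$$h_k^{m_k}(h_a/h_j)^{\mu_a}\le(h_k^{2\mu_k}h_j^{-\mu_k})^{1/2}(h_a^{2\mu_a}h_j^{-\mu_a})^{1/2}.$$
For any $l<j$, choose $q\ge l$ with $m_q=\mu_l$. Then
$$h_l^{2\mu_l}h_j^{-\mu_l}\le h_q^{m_q}(1\wedge h_q/h_j)^{m_q}\le\Psi_j^{1/2}.$$
The only terms left in (4.5) are $\eta h_k^{m_k}$ for $k<j$. This proves the first bound in (a).

If $nh_{\min}^2\ge1$, then $\eta^4\le n^{-1}\log^4n$, and for $k<j$,
$$2\eta^2h_k^{2m_k}\le h_k^{4m_k}h_j^{-2m_k}+h_j^2n^{-1}\log^4n.$$
The first term occurs in $\Psi_j$. The second is at most $1/n$ if $h_j\le\log^{-2}n$, and is $\lesssim h_j^{2m_j}$ otherwise. $\square$

## 5. The dual solution

The proof regresses the predictors of the more heavily smoothed coefficients on the remaining predictors. This kind of partialling out is familiar from Speckman (1988) and van de Geer and Muro (2014). Here it is repeated once for each smoothing parameter.

**Proof of Lemma 4.** For each nonempty proper subset $F$, the matrices
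$$\Xi_i^F=X_{iF}^T\{X_{iF}\Gamma^F(t_i)+X_{iF^c}\}$$
are independent, bounded and centered. We work on the part of $\mathcal E$ where Lemma 2 holds for all their entries and all $F$. This event does not depend on $h$ or $\phi$.

By Lemma 1(ii), $\|g\|_h^2\lesssim A(g)\le\|g_j\|$, so $\|g\|_h\lesssim1$. For $q\ge j$, (3.1) gives $\|g_q^{(\mu_l)}\|\lesssim h_q^{-\mu_l}\le h_j^{-\mu_l}$, which proves (4.4) for these $q$.

We proceed by downward induction. Let $k<j$, and assume (4.4) for all $q>k$. We prove (4.3) for $l=k$ and (4.4) for $q=k$. Put $F=\{1,\dots,k\}$, $w=\Gamma^Fg_{F^c}$ and
$$v_l=\sum_{q>k}V_{h_l}(\Gamma^F_{lq},g_q),\qquad l\le k.$$
By (4.1) with $\mu=\mu_l$, $\nu=m_l$, and the induction hypothesis,

$$\|v_l-w_l\|_n+h_l^{m_l}\|v_l^{(m_l)}\|\lesssim h_l^{s\wedge\mu_l}+\theta_l\lesssim\theta_k.\tag{5.1}$$

Let $d=(g_F-v,0)\in W$. Since $d_j=0$, (3.5) gives $A(g,d)=0$, that is,
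$$A(d)=-Q((v-w,0),d)-J((v,0),d)-\frac1n\sum_id_F(t_i)^T\,\Xi_i^F\,g_{F^c}(t_i).$$
The first two terms are $\lesssim\theta_kA(d)^{1/2}$ by (5.1). The third is $\lesssim\eta\|d\|_h\|g\|_h$, by Lemma 2 with $u=h_1$ and (3.1). Lemma 1(ii) now gives $\|d\|_h\lesssim\theta_k$. Together with (5.1) and (3.2), this proves (4.3) for $l=k$.

Next let $l\le k$, and write $g_k=d_k+v_k$. Apply (3.1) to $d_k$, and (4.1) with $u=h_k$, $\mu=\nu=\mu_l$ to $v_k$. This gives
$$h_l^{\mu_l}\|g_k^{(\mu_l)}\|\lesssim(h_l/h_k)^{\mu_l}\big(\theta_k+h_k^{s\wedge\mu_l}\big)+\sum_{q>k}h_l^{\mu_l}\|g_q^{(\mu_l)}\|.$$
The last sum is $\lesssim\theta_l$ by hypothesis. For $l<a\le k$ we have $\mu_a\ge\mu_l$ and $h_a\le h_k\le h_j$, so
$$\theta_k\lesssim\theta_l+h_k^{s\wedge\mu_l}+(h_k/h_j)^{\mu_l}.$$
The first term is therefore $\lesssim\theta_l+h_l^{s\wedge\mu_l}+(h_l/h_j)^{\mu_l}\lesssim\theta_l$. This completes the induction. $\square$

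## 6. Quadrature and approximation

**Proof of (3.2).** Partition $[0,1]$ into equal intervals $I$ of length $\asymp1/n$. By (2.2), we can make them long enough that each contains $m$ time points at mutual distances $\gtrsim1/n$. Taylor's formula and Lagrange interpolation at these points give
$$\int_If^2\lesssim\frac1n\sum_{t_i\in I}f(t_i)^2+n^{-2m}\int_I|f^{(m)}|^2.$$
Conversely, $I$ contains boundedly many time points by (2.3), and $\sup_If^2\lesssim n\int_If^2+n^{-1}\int_I|f'|^2$. Sum over $I$ and use (3.1). $\square$

**Proof of Lemma 3.** We use a standard quasi-interpolant; compare DeVore and Lorentz (1993). Take a smooth partition of unity $(\psi_I)$ on $[0,1]$, subordinate to intervals $I\subset[0,1]$ of length $\asymp u$ with bounded overlap, such that $|\psi_I^{(a)}|\lesssim u^{-a}$. Let $\pi_I$ be the $L^2(I)$ projection onto polynomials of degree below $\overline m$, and put $\Pi f=\sum_I\psi_I\,\pi_If$.

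The operator $\Pi$ acts locally at scale $u$ and reproduces these polynomials. By equivalence of norms on polynomials, $f\mapsto u^a(\Pi f)^{(a)}$ is locally bounded in both $L^2$ and $L^\infty$. Subtracting local Taylor polynomials therefore gives, for $1\le\mu\le\overline m$ and $0\le\alpha\le a\le\overline m$,

$$\|f-\Pi f\|_{1,u}\lesssim u^\mu\|f^{(\mu)}\|,\qquad u^a\|(\Pi f)^{(a)}\|\lesssim u^\alpha\|f^{(\alpha)}\|,\tag{6.1}$$

$$\|\gamma-\Pi\gamma\|_\infty\lesssim u^{s\wedge\overline m},\qquad u^a\|(\Pi\gamma)^{(a)}\|_\infty\lesssim u^{s\wedge a}.\tag{6.2}$$

Set $v=(\Pi\gamma)(\Pi f)$. The bound on $\|v-\gamma f\|_n$ follows from (6.1), (6.2) and (3.2). By Leibniz's rule,
$$u^\nu\|v^{(\nu)}\|\lesssim\sum_{a=0}^\nu u^{s\wedge a}\,u^{\alpha}\|f^{(\alpha)}\|,\qquad\text{where }\alpha=\mu\wedge(\nu-a).$$
Let $x=u^{(s\wedge\mu)/\mu}\in[u,1]$. Since $a\ge\mu-\alpha$, we have $u^{s\wedge a}\le x^{\mu-\alpha}$. By (3.1), each summand is at most
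$$x^\mu(u/x)^\alpha\|f^{(\alpha)}\|\lesssim x^\mu\|f\|_{\mu,u/x}\le u^{s\wedge\mu}\|f\|+u^\mu\|f^{(\mu)}\|.$$
This proves (4.1).

For $\gamma=1$, the function $v=\Pi f$ is linear in $f$. By (6.1), the bound (4.2) holds for $r=1$ and $r=m$. Interpolation between $W^1$ and $W^m$ gives the remaining $r$. $\square$

## 7. Random sums

**Proof of Lemma 2.** By Hoeffding's inequality and a union bound, outside a negligible event,
$$\Big|\sum_{a<i\le a'}\xi_i\Big|\le(a'-a)^{1/2}\log n\quad\text{for all }0\le a<a'\le n.$$
Partition $[0,1]$ into $\lceil1/u\rceil$ equal intervals $I$. Each contains $\lesssim nu$ time points. Summation by parts gives, for $\psi=fg$,
$$\Big|\sum_{t_i\in I}\xi_i\psi(t_i)\Big|\lesssim\sqrt{nu}\,\log n\,\Big(\sup_I|\psi|+\int_I|\psi'|\Big)\lesssim\sqrt{n/u}\,\log n\int_I(|\psi|+u|\psi'|).$$
Sum over $I$, divide by $n$ and apply Cauchy–Schwarz. $\square$

**Proof of Lemma 1.** *Good intervals.* Let $M$ be a large fixed integer. Divide $[0,1]$ into equal dyadic cells of length $\ell\in[2ML/n,4ML/n)$. Divide each cell into $M$ equal pieces, and select one observation with its time point in the interior of each piece. Call a cell $I$ *good* if
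$$\frac1M\sum_{i\text{ selected in }I}|X_i\pi(t_i)|^2\ge\frac1{2L\ell}\int_I|\pi|^2$$
for all $\mathbb R^p$-valued polynomials $\pi$ of degree below $\overline m$.

In a basis orthonormal for $\ell^{-1}\int_I|\pi|^2$, the left side is a random matrix of fixed size. Its entries have variance $O(1/M)$. By (2.1) and a Riemann sum estimate, its mean is $\succeq L^{-1}(1-O(1/M))I$. We can thus fix $M$ so that each cell is good with probability at least $3/4$. Different cells are independent.

A dyadic interval $D$ has *level* $\nu$ if it consists of $2^\nu$ cells. Call it good if at least half of its cells are good. By the Markov and Hoeffding inequalities,

$$\mathbb P(D\text{ is not good})\le\tfrac12\wedge\exp(-2^\nu/8).\tag{7.1}$$

Let $A_D$ be the form $A$ with the sum restricted to the selected observations in $D$ and the integrals restricted to $D$. Since $\ell\lesssim h_k$ for all $k$, Taylor's formula gives $\int_I|f|^2\lesssim A_I(f)$ on a good cell.

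By the Remez inequality (Borwein and Erdélyi, 1995), polynomials of bounded degree satisfy $\sup_D\pi^2\lesssim|D|^{-1}\int_S\pi^2$ whenever $S\subset D$ and $|S|\ge|D|/2$. Take for $S$ the union of the good cells in $D$, and for $\pi$ the Taylor polynomial of $f_k$ of degree $m_k-1$. For good $D$ this yields

$$\sup_Df_k^2\lesssim|D|^{-1}\{1+(|D|/h_k)^{2m_k}\}A_D(f).\tag{7.2}$$

Let $\mathcal E$ be the event that all dyadic intervals with at least $\log^2n$ cells are good. Its complement is negligible by (7.1). If $[0,1]$ is good, then (7.2), applied to polynomials with $J(f)=0$, gives $H^TH\succeq cnI$. Hence $\mathcal E\subset\Omega$ and $\mathbb P(\Omega^c)\le e^{-cn}$.

*Part (ii).* For each $k$, use a level at which $|D|\asymp h_k$ and $D$ has at least $\log^2n$ cells. Multiply (7.2) by $|D|$ and sum over that level.

*Part (i).* Let $D_\nu$ be the interval of level $\nu$ containing $t$, and let $\nu_0$ be the first level with $|D_{\nu_0}|\ge h_j$. If $\nu_0+a$ is the first good level from $\nu_0$ onwards, then (7.2) gives $f_j(t)^2\lesssim2^{2\overline ma}h_j^{-1}A(f)$. By (7.1), this case has probability at most $2\exp(-2^a/16)$. Sum over $a\ge0$.

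*Part (iii).* We resample the predictors near $t$. The argument is related in spirit to the leave-one-out analysis of ridge regression by Mourtada and Rosasco (2022).

Let $\mathcal G_\nu$ be the event that $D=D_\nu$ is the first good interval among $D_0,D_1,\dots$. These events cover $\mathcal E$, and $\mathbb P(\mathcal G_\nu)\le2\exp(-2^\nu/16)$. Replace the selected predictors in $D$ by independent copies, and mark the resulting objects with a tilde.

Suppose that $D$ is good for both designs. By (7.2), both $A$ and $\tilde A$ are definite, and
$$\sup_D|f|^2\lesssim n2^{2\overline m\nu}\min\{A_D(f),\tilde A_D(f)\}.$$
By (3.4), the difference $z=\delta-\tilde\delta$ satisfies
$$A(z)=(\tilde Q-Q)(\tilde\delta,z)\lesssim2^\nu n^{-1}\sup_D|\tilde\delta|\,\sup_D|z|.$$
Hence $\sup_D|z|\lesssim2^{(2\overline m+1)\nu}\sup_D|\tilde\delta|$, and so $|\delta(t)|^2\lesssim2^{C\nu}n\tilde A_D(\tilde\delta)$.

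The event that $D$ is good for the new design has probability at least $1/2$ and is independent of the old design. The event $\mathcal G_\nu$ depends only on the predictors that were replaced, so it is independent of the new design. Therefore
$$\mathbb E[1_{\mathcal G_\nu}|\delta(t)|^2]\lesssim2^{C\nu}\,\mathbb P(\mathcal G_\nu)\,n\,\mathbb E[A_{D_\nu}(\delta)].$$
Now integrate over $t$, using $\int_0^1A_{D_\nu}(\delta)\,dt\le2^\nu\ell A(\delta)$, and sum over $\nu$. We obtain

$$\mathbb E[1_{\mathcal E}\|\delta\|^2]\lesssim\mathbb E[A(\delta)]\le J(\beta).\tag{7.3}$$

For $\beta\in\mathcal B^+$, put $\Lambda^2=\sum_kh_k^{4m_k}$. Integration by parts, as in EEL, gives $A(\delta)=-J(\beta,\delta)\lesssim\Lambda\|\delta\|$. So the left side $x$ of (7.3) satisfies $x\lesssim\Lambda x^{1/2}+\mathbb P(\mathcal E^c)$. Since $\Lambda^2\ge n^{-4\overline m}$, it follows that $x\lesssim\Lambda^2$. $\square$

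## 8. The proof of Theorem 2

Let $e_1,\dots,e_p$ be the coordinate vectors of $\mathbb R^p$.

*The variance.* On $\mathcal E$, write $b_j^{nh}=\sum_iY_iw_i$, where the functions $w_i$ depend only on the design and $h$. Let $\phi_0=1$ and $\phi_\nu(t)=\sqrt2\cos\pi\nu t$. For $0\le\nu\le c_0/h_j$ with $c_0$ small, Lemma 1(iii) applied to $\beta=\phi_\nu e_j$ gives
$$\mathbb E\Big[1_{\mathcal E}\sum_iX_{ij}\phi_\nu(t_i)\langle w_i,\phi_\nu\rangle\Big]=\mathbb E[1_{\mathcal E}(1+\langle\delta_j,\phi_\nu\rangle)]\ge\tfrac12.$$
By Cauchy–Schwarz, $\mathbb E[1_{\mathcal E}\sum_i\langle w_i,\phi_\nu\rangle^2]\gtrsim1/n$. Summing over $\nu$ and using Bessel's inequality, we find that for every design and every $\beta$,

$$R_j(h)\ge\sigma^2\,\mathbb E\Big[1_{\mathcal E}\sum_i\|w_i\|^2\Big]\gtrsim\frac1{nh_j}.\tag{8.1}$$

*The bias.* Fix $k$ and let $t_i=i/n$. Let $X_i^T$ be uniformly distributed on the $p$ vectors $e_q$ $(q\ne k)$ and $e_k+\gamma(t_i)e_j$. Here $\gamma=0$ if $k=j$, and $\|\gamma\|_{C^s}\le1$, with the supremum norm understood if $s=0$. This design lies in $\mathcal D_s$ for $L\ge L_0(p,s)$. The form $\overline Q(f,g)=\int f^T\Sigma g$ satisfies
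$$p\,\overline Q(f,f)=\sum_{q\ne k}\|f_q\|^2+\|f_k+\gamma f_j\|^2.$$

Fix a smooth, nonzero, 1-periodic function $\zeta$ that vanishes near the integers. Put $\mathcal L_qf=(-1)^{m_q}h_q^{2m_q}f^{(2m_q)}$. Let $\chi(t)=a\zeta(Nt)$ with $N$ a positive integer, and let $g=\psi e_j-\chi e_k$. We use two choices.

- **(I)** Take $a=1$ and $N\le\lceil1/\max(h_j,h_k)\rceil$. If $k\ne j$, take $\gamma=1$ and $\psi=\chi+p\mathcal L_k\chi$. If $k=j$, take $\psi=0$.
- **(II)** For $k\ne j$, take $a=c_1h_k^s$, $N=\lceil1/h_k\rceil$, $\psi=1$ and $\gamma=\chi+p\mathcal L_k\chi$. Choose $c_1$ so small that $\|\gamma\|_{C^s}\le1$.

For $k\ne j$, both choices give $\gamma\psi=\chi+p\mathcal L_k\chi$, which says that $(\Sigma g)_k+\mathcal L_kg_k=0$. In all cases, integration by parts therefore yields
$$\overline Q(g,f)+J(g,f)=\langle\phi,f_j\rangle,\qquad\phi=(\Sigma g)_j+\mathcal L_jg_j,\qquad\|\phi\|\lesssim1.$$
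Take $\beta(t)=c_2N^{-m_k}\zeta(Nt)e_k$. For small $c_2$, it lies in $\mathcal B$, and also in $\mathcal B^+$ if $N=1$. By (3.4), on $\mathcal E$,

$$\langle\phi,\delta_j\rangle=c_2\,a\,h_k^{2m_k}N^{m_k}\|\zeta^{(m_k)}\|^2+(\overline Q-Q)(g,\delta).\tag{8.2}$$

To bound the last term, let $u=h_j\wedge h_k$. The functional $f\mapsto(\overline Q-Q)(g,f)$ involves only $f_j$ and $f_k$. We measure it in the norm dual to $\|f_j\|_{1,u}+\|f_k\|_{1,u}$.

Its mean is a Riemann sum error. This has norm $\lesssim(nu)^{-1}$, because $\Sigma g$ is bounded and has derivative $O(1/u)$. Its centered part is an average of point evaluations with independent, centered, bounded weights. Each evaluation has squared norm $\lesssim1/u$ by (3.1). As in the reproducing kernel argument of EEL, the centered part thus has expected squared norm $\lesssim(nu)^{-1}$.

Lemma 1(iii) and $A(\delta)\le J(\beta)$ give $\mathbb E[1_{\mathcal E}\|\delta\|_h^2]\lesssim h_k^{2m_k}$. Hence
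$$\mathbb E\big[1_{\mathcal E}|(\overline Q-Q)(g,\delta)|\big]\lesssim h_k^{m_k}(nu)^{-1/2}\le(nh_j)^{-1/2}.$$
Combining this with (8.1) and (8.2), we obtain
$$R_j(h)^{1/2}\gtrsim a\,h_k^{2m_k}N^{m_k}.$$

Choice (I) with the largest $N$ gives $h_k^{m_k}(1\wedge h_k/h_j)^{m_k}$. Choice (II) gives $h_k^{m_k+s}$ for $k\ne j$, and for $k=j$ this term is dominated by the previous one. Choice (I) with $N=1$ gives $h_k^{2m_k}$ over $\mathcal B^+$. Together with (8.1), these account for all terms of $\Psi_j$ and $\Psi_j^+$. $\square$

**Proof of the Corollary.** For the stated $h$, we have $nh_{\min}^2\ge1$ and $h_k^{2m_k}\asymp1/(nh_k)$. Hence
$$h_k^{2m_k}(1\wedge h_k/h_j)^{2m_k}\lesssim\frac1{nh_j},\qquad h_k^{2m_k+2s}\asymp\frac{h_k^{2s-1}}n.$$
The second quantity is largest at $m_k=\underline m$ if $s\le1/2$, and is $O(1/n)$ otherwise. Theorems 1 and 2 give the displayed order. Its first term dominates for every $j$ exactly when (2.4) holds.

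Conversely, suppose that some $h$ attains all $p$ rates. Since $\Psi_k\ge(nh_k)^{-1}+h_k^{2m_k}$, Theorem 2 forces $h_k\asymp n^{-1/(2m_k+1)}$ for every $k$. So (2.4) is necessary. $\square$

## 9. The proof of Theorem 3

The stopping rule (2.5) follows the principle of Lepskii (1990). The additional difficulty is that the selected parameters enter one coupled fit, so we must control the effect of each random $\hat h_k$ on the other coefficients.

We may assume that $s<1/2$, since the second term of the asserted bound is already dominated by the first at $s=\overline m/(2\overline m+1)$. Put $\tau(u)=(nu)^{-1/2}$. The variables $u,u'$ are dyadic throughout this section.

*Step 1: the projections.* For a given $k$, write $P_u=P_{k,u}$ and $m=m_k$. These are nested orthogonal projections for $\langle\cdot,\cdot\rangle_n$. The natural spline interpolant of $v\in W^m$ has no larger roughness than $v$. Expanding in the basis therefore gives

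$$\|(I-P_u)v\|_n\le u^m\|v^{(m)}\|,\qquad\|(P_uv)^{(m)}\|\le\|v^{(m)}\|,\tag{9.1}$$

$$2^{-m}\|(P_u-P_{2u})y\|_n\le u^m\|(P_uy)^{(m)}\|\le\|P_uy\|_n.\tag{9.2}$$

For $1/n\le u\le1$, every $f$ in the range of $P_u$ satisfies $\|f\|_\infty^2\lesssim u^{-1}\|f\|_n^2$, by (3.1), (3.2) and (9.2). Hence the basis functions of this range satisfy $\sum_\nu\varphi_\nu(t)^2\lesssim1/u$, and $P_u$ has rank $\lesssim1/u$. For $u<1/n$, we redefine $P_u$ as the identity on $\mathbb R^n$, which has the same rank bound.

Let $u_k$ be the largest dyadic number not exceeding $c_0n^{-1/(2r_k+1)}$. If $c_0\le1$ is small enough, (4.2) and (3.2) provide functions $v_k$ with

$$\|\beta_k-v_k\|_n+\|\beta_k-v_k\|_{1,u_k}+u_k^{m_k}\|v_k^{(m_k)}\|\le\tau(u_k).\tag{9.3}$$

Put $\underline u=\min u_k\gtrsim n^{-1/3}$ and $\overline u=\max u_k\le n^{-1/(2\overline m+1)}$.

*Step 2: the noise.* Let $\xi_k=(\varepsilon_iX_{ik})_{i\le n}$. We claim that, outside a negligible event,

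$$\|P_u\xi_k\|_n+\|P_u(\check b_k-\beta_k)\|_n\le C_0\tau(u)\quad\text{for all }k\text{ and }1/(2n)\le u\le\overline u,\tag{9.4}$$

where $C_0$ depends only on $p$, $L$ and the $m_k$.

Condition on a design in $\mathcal E$, and let $\overline b$ be the conditional mean of $\check b$. In this step, $A$ and $J$ have the pilot parameters $n^{-1/2}$. For $\|y\|_n=1$, the variable $\langle\xi_k,y\rangle_n$ is sub-Gaussian with variance parameter $O(1/n)$. So is
$$\langle\check b_k-\overline b_k,y\rangle_n=\frac1n\sum_i\varepsilon_iX_iG(t_i),\qquad\text{where }A(G,f)=\langle y,f_k\rangle_n\text{ for all }f,$$
because $Q(G)\le A(G)\lesssim1$ by Lemma 1(ii) and (3.2).

The unit sphere of the range of $P_u$ has a $1/2$-net with at most $5^{C/u}$ points. A union bound gives the inequality in (9.4), with $\overline b$ in place of $\beta$, except with probability $e^{-1/u}$ for each $k$ and $u$. The sum of these probabilities is negligible.

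For the pilot bias, apply (3.3) without noise to $f_k=V_{n^{-1/2}}(1,\beta_k)$. By (4.2) with $r=1$,
$$A(\overline b-f)\lesssim Q(\beta-f)+J(f)\lesssim1/n.$$
Thus $\|\overline b-\beta\|_n\lesssim n^{-1/2}=o(\tau(\overline u))$, and (9.4) follows.

From now on we assume (9.4), the conclusion of Lemma 4, and that of Lemma 2 for the entries of $X_i^TX_i-\Sigma(t_i)$. By (3.6) and Cauchy–Schwarz, the excluded event contributes $o(1/n)$ to the risk.

*Step 3: the selected parameters.* For $n^{-1/2}\le u\le u_k$, (9.1)–(9.4) give
$$T_k(u)\le\|P_u(\check b_k-\beta_k)\|_n+\|\beta_k-v_k\|_n+u^{m_k}\|v_k^{(m_k)}\|\le(C_0+1)\tau(u).$$
With $\kappa_0=(C_0+1)^2$, it follows that $\hat h_k\ge u_k$.

Write $h=\hat h$, and define $f_k=P_{h_k}\check b_k$ and $y_k=\beta_k-f_k$. By (2.5) and (9.2), for $u\ge\underline u$,
$$\|P_u(\check b_k-f_k)\|_n\lesssim\sum_{u\le u'<h_k}T_k(u')\lesssim\tau(u).$$
Together with (9.4), this gives

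$$\|P_uy_k\|_n\lesssim\tau(u),\qquad\underline u\le u\le\overline u.\tag{9.5}$$

Also $(I-P_{u_k})y_k=(I-P_{u_k})\beta_k$, which has norm at most $\tau(u_k)$ by (9.1) and (9.3). Hence $\|y_k\|_n\lesssim\tau(u_k)$. Moreover, $u_k^{m_k}\|f_k^{(m_k)}\|\le T_k(h_k)\lesssim\tau(u_k)$. Applying (3.2) and (3.1) to $v_k-f_k$, and using (9.3) again, we get

$$\|y_k\|_{1,u_k}\lesssim\tau(u_k).\tag{9.6}$$

*Step 4: the dual solution.* Order the $h_k$ increasingly, and let $g$ solve (3.5). Lemma 4 applies to the random $h$ because it holds simultaneously in $h$. We use it with all $\mu_k=1$. Put
$$\omega(u)=\tau(\underline u)\log n+u^s+u/u_j.$$
Then $\theta_l\lesssim\omega(h_l)$ for $l<j$.

We have $h_q\|g_q'\|\lesssim\omega(h_q)$ for every $q$. This follows from (4.4) if $q<j$, and from $\|g\|_h\lesssim1$ if $q\ge j$. Since $\omega(u)/u$ decreases,

$$u\|g_q'\|\lesssim\omega(u),\qquad u\le h_q.\tag{9.7}$$

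Consequently, if $\|\gamma\|_{C^s}\lesssim1$, then for all $k$ and $q$,

$$\|(I-P_{k,u})(\gamma g_q)\|_n\lesssim\omega(u),\qquad 1/n\le u\le u_j.\tag{9.8}$$

For $u\le h_q$, this follows from (9.1), (9.7) and (4.1) with $\mu=1$, $\nu=m_k$. For $u>h_q$, let $F=\{l:h_l<u\}$, which does not contain $j$. By (4.3), we may replace $g_q$ by $(\Gamma^Fg_{F^c})_q$ at a cost $\lesssim\omega(u)$. The first case applies to each resulting term.

*Step 5: the error.* Put $\Delta=\tau(u_j)+\tau(\underline u)\underline u^s$. We have $s<1/2$ and $\tau(\underline u)^2\log n\lesssim n^{-2/3}\log n\lesssim\Delta$. Summing geometric series gives

$$\sum_{\underline u\le u\le u_j}\tau(u)\omega(u)\lesssim\Delta.\tag{9.9}$$

By (3.3) and (3.5),

$$\begin{aligned}\langle\phi,b_j^{nh}-f_j\rangle={}&\sum_k\langle\xi_k,g_k\rangle_n+\sum_k\langle y_k,(\Sigma g)_k\rangle_n\\&+\frac1n\sum_iy(t_i)^T\{X_i^TX_i-\Sigma(t_i)\}g(t_i)-J(f,g).\end{aligned}\tag{9.10}$$

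The third term is $\lesssim\tau(\underline u)^2\log n\lesssim\Delta$, by Lemma 2 at $\underline u$ and (9.6).

The $k$-th summand of $J(f,g)$ is $\lesssim\tau(h_k)h_k^{m_k}\|g_k^{(m_k)}\|$. If $h_k\ge u_j$, this is $\lesssim\tau(u_j)$. Otherwise it is $\lesssim\tau(h_k)\omega(h_k)\lesssim\Delta$, by (4.3) and (9.9).

For the first two terms, let $(z,w)$ denote either $(\xi_k,g_k)$ or $(y_k,(\Sigma g)_k)$. By (9.4), (9.5), (9.8) and (9.9),
$$|\langle P_{\underline u}z,w\rangle_n|\le\|P_{u_j}z\|_n\|w\|_n+\sum_{\underline u\le u<u_j}\|P_uz\|_n\|(I-P_{2u})w\|_n\lesssim\Delta.$$

It remains to bound $\langle(I-P_{\underline u})z,w\rangle_n$. For $z=y_k$, it is $\lesssim\tau(\underline u)\omega(\underline u)\lesssim\Delta$ by Step 3 and (9.8). For $z=\xi_k$, we use (9.1), (4.2) with $r=1$, and (9.7) to get
$$\|(I-P_{2u})g_k\|_n\lesssim u\|g_k\|_{W^1}\lesssim(u/\underline u)\,\omega(\underline u),\qquad 1/(2n)\le u<\underline u.$$
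At the smallest dyadic $u$ in this range, $P_u$ is the identity. Hence
$$|\langle(I-P_{\underline u})\xi_k,g_k\rangle_n|\lesssim\sum_{1/(2n)\le u<\underline u}\tau(u)\,(u/\underline u)\,\omega(\underline u)\lesssim\tau(\underline u)\omega(\underline u)\lesssim\Delta.$$

Taking the supremum over $\phi$ in (9.10) and using (9.6), we conclude that $\|b_j^{n\hat h}-\beta_j\|\lesssim\Delta$. Finally,
$$\Delta^2\asymp n^{-2r_j/(2r_j+1)}+n^{-2(\underline r+s)/(2\underline r+1)}.\qquad\square$$
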